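# Slow Convergence Caused by the Decorrelation Term of a Fully Symmetric Learning Rule for Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The fully symmetric learning rule "M2S" penalizes correlated outputs with a weight factor $\alpha$. Near the desired fixed points, this accelerates the separation of the $m$ units by a factor $1+\alpha$. We show, for the averaged continuous-time rule on the Stiefel manifold, that the improvement does not extend to global convergence.

Our first example has dimension $m+1$, eigenvalues $3$ and $1$, and $m-1$ eigenvalues close to $2$. From a uniformly random start, with probability tending to one as $m$ grows, the rule finds the principal subspace in time $O(\log m)$ if $\alpha<2$. If $\alpha>2$, it settles on a plateau where its subspace contains only a fraction $1/2+1/\alpha$ of the leading eigenvector, and it stays there at least until a time of order $\alpha m/\log m$.

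Our second example has fixed dimensions and large $\alpha$. A suitably placed cluster of $r$ eigenvalues of width $\delta$ hides $r(r-1)/2$ larger, well-separated eigenvalues for a time of order at least $\min\{\alpha,1/\delta\}$, from an open set of initial frames. We prove that no trap of this kind assigns more units to an eigenvalue of multiplicity $r$.

## 1 Introduction

Möller (2020a) derived learning rules for principal component analysis (PCA) in which all units perform the same computation, without the distinct weight factors of earlier rules such as that of Xu (1993). The simplest of them, "N2S", is slow when two principal eigenvalues are close. Möller (2020b) therefore added a decorrelation term with weight $\alpha$ and obtained the rule "M2S". He showed that the fixed points of N2S keep their stability and that the objective function becomes steeper around them, and his simulations converge faster as $\alpha$ grows. He left open how $\alpha$ should be chosen and what role additional fixed points play.

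Here we show that the additional term has a global cost which grows with $\alpha$. It delays the parts of the problem that have large eigenvalue gaps.

- **Random start (Theorem 1).** For a family of covariance matrices of size $m+1$ with a nearly flat middle spectrum, there is a sharp threshold at $\alpha=2$. Below it, and in particular for N2S, the time to converge to the principal subspace is $O(\log m)$. Above it, the time is $\Omega(\alpha m/\log m)$. Both statements hold with probability tending to one.
- **Traps (Theorems 2 and 3).** For large $\alpha$, a cluster of $r$ principal eigenvalues can hold $r(r+1)/2$ units for a long time, provided that at least $r(r-1)/2$ eigenvalues lie above it and the dimension is at least $m+r(r-1)/2$. The number $r(r+1)/2$ cannot be increased.

Earlier analyses of related objective functions exclude spurious local optima. Eftekhari and Hauser (2019) do this for symmetric functions of the projected covariance matrix, and Li and Feng (2026) for the off-diagonal energy of a complete basis. Bao et al. (2020) study the ill-conditioning that accompanies symmetry breaking in linear autoencoders. None of these results bounds the time M2S needs from a given start. Plateaus caused by interchangeable units are known from soft committee machines (Saad and Solla, 1995), and slow escape from saddle points from Du et al. (2017). Our traps are built from extreme correlation matrices (Li and Tam, 1994), with a positive definite certificate as in ellipsoid fitting (Saunderson et al., 2012). The matching upper bound uses the dimension count of Barvinok (1995) and Pataki (1998).

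Section 2 fixes the notation. Section 3 recalls the learning rule and analyzes its additional fixed points. Section 4 treats random starts and section 5 treats traps. A discussion and conclusions follow in sections 6 and 7. The appendix contains a lemma on penalized gradient flows.

## 2 Notation

| Symbol | Meaning |
|---|---|
| $C$ | $n\times n$ covariance matrix, eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, orthonormal eigenvectors $v_i$ |
| $W$ | $n\times m$ frame, $W^TW=I$, with columns (units) $w_j$ |
| $S=W^TCW$ | covariance matrix of the outputs |
| $D=\operatorname{dg}S$ | diagonal part of $S$, with elements $d_j$ |
| $N=S-D$ | off-diagonal part of $S$ |
| $T=CW-WS$ | residual, zero if and only if the span of $W$ is invariant under $C$ |
| $e_j$ | standard basis vector |

The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Derivatives of norms are upper right derivatives.

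## 3 Modified Learning Rule

### 3.1 Objective Function and Learning Rule

For $\alpha\ge0$, the objective function of Möller (2020b) is

$$J=F-\frac\alpha4\|N\|_F^2,\qquad F=\frac14\sum_{j=1}^m d_j^2 .\tag{1}$$

With time constant $1$, the rule M2S is

$$\dot W=CWD'-WD'S,\qquad D'=D-\alpha N=(1+\alpha)D-\alpha S.\tag{2}$$

N2S is the case $\alpha=0$.

In the canonical metric of the Stiefel manifold, a function with Euclidean derivative $M$ has gradient $M-WM^TW$, and a tangent vector $W\Omega$ has squared length $\frac12\|\Omega\|_F^2$ (Edelman et al., 1998). Thus (2) is the gradient flow of $J$. Splitting it into components inside and outside the span of $W$ gives

$$\dot W=(1+\alpha)W(SD-DS)+TD',\qquad \frac{d}{dt}\operatorname{tr}S=2\operatorname{tr}(T^TTD').\tag{3}$$

Near a desired fixed point, the first term removes a rotation between units $i$ and $j$ at rate $(1+\alpha)(\lambda_i-\lambda_j)^2$. This is the local improvement.

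For N2S we have $D'\succeq\lambda_nI$, so the captured variance $\operatorname{tr}S$ grows at rate at least $2\lambda_n\|T\|_F^2$. For M2S, the matrix $D'$ can be singular, and the subspace can then stall far from every invariant subspace.

### 3.2 Additional Fixed Points

By (3), a frame is a fixed point if and only if $SD=DS$ and $TD'=0$. The fixed points of N2S are those with $T=0$.

Additional fixed points exist. Take the spectrum $(3,2,\dots,2,1)$ with $n=m+1$. Let $W$ span the eigenspace of $2$ together with a unit vector $z\in\operatorname{span}(v_1,v_n)$, and choose the basis so that $W^Tz=(1,\dots,1)^T/\sqrt m$. This is a fixed point with $T\neq0$ whenever $z^TCz=2+\mu$, where $\mu=2/(\alpha-(1+\alpha)/m)\in(0,1)$.

**Proposition 1.** *At every fixed point on the Stiefel manifold with $T\ne0$, the linearization of (2) has an eigenvalue of at least $2\lambda_n^2/(\alpha m)$.*

*Proof.* Since $SD=DS$, the matrix $S$ is block diagonal, with constant diagonal in each block. Since $D'$ is singular, $N$ has the eigenvalue $d/\alpha$ on some block with diagonal value $d\geq\lambda_n$. Some row $i$ of that block therefore has $\nu:=\|Ne_i\|^2\ge d^2/(\alpha^2m)$.

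Put $\Omega=Se_ie_i^T-e_ie_i^TS$. The curve $W\exp(s\Omega)$ has squared speed $\nu$ and preserves $\|S\|_F$ and the trace of the block. It changes $d_i$ by $2\nu s+O(s^2)$. From $4J=(1+\alpha)\sum_jd_j^2-\alpha\|S\|_F^2$ we obtain $J''(0)\ge2(1+\alpha)\nu^2$. Hence the Hessian has an eigenvalue of at least $2(1+\alpha)\nu$. ∎

The additional fixed points are thus unstable, but the guaranteed escape rate is only of order $1/(\alpha m)$. The next section shows that a delay of order $\alpha m$, up to a logarithm, does occur from a random start.

## 4 Convergence Speed from a Random Start

### 4.1 Threshold in the Weight Factor

In this section we assume

$$n=m+1,\quad\lambda_1=3,\quad\lambda_n=1,\quad|\lambda_j-2|\le\delta:=\frac1{(1+\alpha)m}\quad(2\le j\le m).\tag{4}$$

The eigenvalues may be pairwise different. Both the leading eigenvector and the principal subspace are separated by a gap of almost $1$. The sine of the largest angle between the span of $W$ and the principal subspace is $\|W^Tv_n\|$.

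**Theorem 1.** *Assume (4), and let $W(0)$ be uniformly distributed on the Stiefel manifold. The following statements hold with probability tending to one as $m\to\infty$.*

*(a) For fixed $\alpha\in[0,2)$ there is a constant $K=K(\alpha)$ such that*
$$\|W(t)^Tv_n\|^2\le \exp\big(-\tfrac{2-\alpha}{2}(t-K\log m)\big)\qquad\text{for } t\ge K\log m.$$

*(b) For fixed $\alpha_0>2$ there are constants $K,k>0$ such that, uniformly in $\alpha\ge\alpha_0$,*
$$\max_j|w_j(t)^Tv_1|\le K\sqrt{\frac{\log m}{m}}\qquad\text{for }0\le t\le\frac{k\alpha m}{\log m},$$
$$\Big|\,\|W(t)^Tv_1\|^2-\frac12-\frac1\alpha\Big|\le\frac{K\log m}{m}\qquad\text{for }\frac{K\log m}{\alpha}\le t\le\frac{k\alpha m}{\log m}.$$

The proof follows the normal vector of the subspace while $v_1$ and $v_n$ are spread over all units. It then shows that this spreading persists on the plateau.

### 4.2 Initial Phase

Write $C=2I+A+E$ with $A=v_1v_1^T-v_nv_n^T$, $\|E\|\le\delta$ and $Ev_1=Ev_n=0$. Put $H=S-2I$, so that

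$$D'=2I-\alpha H+(1+\alpha)\operatorname{dg}H.\tag{5}$$

Let $c(t)$ be a continuous unit normal vector of the span of $W$. Differentiating $W^Tc=0$ gives

$$\dot c=-WD'W^TCc.\tag{6}$$

Define $c_+=v_1^Tc$, $c_-=v_n^Tc$, $p=c_+^2$, $q=c_-^2$ and $\rho=p-q$. We measure spreading by the norm

$$\|z\|_*=\max\{\|z\|,\ \|z\|_\infty/\omega\},\qquad\omega=4\sqrt{(\log m)/m}.$$

A coordinate of a uniform unit vector in $\mathbb R^n$ has density $O(\sqrt n)$, and it exceeds $s$ in modulus with probability at most $2e^{-ns^2/2}$. Hence, with probability tending to one,

$$m^{-0.55}\le|c_\pm(0)|\le m^{-0.45},\qquad|w_j(0)^Tv_1|,\ |w_j(0)^Tv_n|\le\omega/2\quad\text{for all }j.\tag{7}$$

From now on we assume (7) and take $m$ large. All remaining arguments in this section are deterministic.

**Lemma 1.** *Fix $L>0$. For large $m$, all $\alpha\ge0$ and $0\le t\le L\log m/(1+\alpha)$, we have $|c_-|\ge m^{-0.55}$ and*

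$$\|W^Tu\|_*\le\|W^Tu\|+m^{-1/4}\quad\text{for all unit vectors }u\in\operatorname{span}(v_1,v_n).\tag{8}$$

*Moreover, $\dot c_\pm=g_\pm c_\pm+O((1+\alpha)\omega^2)$, where*

$$g_+=\alpha(1-2p+\rho^2)-2(1-\rho),\qquad g_-=\alpha(1-2q+\rho^2)+2(1+\rho).$$

*Proof.* We work on the maximal initial interval on which $\|W^Tv_1\|_*,\|W^Tv_n\|_*\le2$. Once (8) is proved there, this interval must be the whole time range.

On this interval, $\|\operatorname{dg}H\|=O(\omega^2)$. Inserting (5) and $WW^T=I-cc^T$ into (6) gives

$$\dot c=\alpha A^2c-(2+\alpha\rho)Ac-\ell c+O((1+\alpha)\omega^2),\qquad\ell=\alpha(p+q-\rho^2)-2\rho.\tag{9}$$

This yields the equations for $c_\pm$. While $|c_\pm|\ge m^{-0.6}$, the error in $\frac{d}{dt}\log|c_\pm|$ is $O((1+\alpha)m^{-0.3})$, and its integral over the time range is $o(1)$. For $q\le1/4$ we have $g_-\ge(1+\alpha)/2$. Therefore $|c_-|$ never falls below $m^{-0.55}$.

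If $\rho>0$, then $|c_+|>|c_-|$ and $g_+-g_-=-4-2\alpha\rho\le-4$. Initially $|c_+/c_-|\le m^{0.1}$. So the total time with $\rho>0$ is at most $0.025\log m+o(1)$. Since $-\ell\le2\max\{\rho,0\}$, we get

$$\int\max\{-\ell,0\}\,dt\le0.05\log m+o(1).$$

Let $Q$ project onto the orthogonal complement of $\operatorname{span}(v_1,v_n,c(0))$. By (9), $Q\dot c=-\ell Qc+O((1+\alpha)\omega^2)$, and $Qc(0)=0$. Hence $\|Qc\|=O(m^{-0.9})$.

In (3) we have $SD-DS=H\operatorname{dg}H-(\operatorname{dg}H)H$ and $T=cc^TCW$. Thus $\|Q\dot W\|=O((1+\alpha)m^{-0.9})$, and

$$\|Q(W(t)-W(0))\|=O(m^{-0.9}\log m).$$

For $z=W(t)^Tu$ we have $QW(t)z=-(c^Tu)Qc$. Consequently $\|QW(0)z\|=O(m^{-0.9}\log m)$.

The Gram matrix of $v_1,v_n,c(0)$ has all eigenvalues at least $1/2$, and $w_j(0)\perp c(0)$. So (7) implies $\|(I-Q)w_j(0)\|\le\omega$. It follows that

$$|z_j|=|w_j(0)^TW(0)z|\le\omega\|z\|+O(m^{-0.9}\log m),$$

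which proves (8). ∎

### 4.3 Small Weight Factors

We prove Theorem 1(a). For $\alpha<2$,

$$g_-=\alpha(1-p-q)+(2+\alpha\rho)(1+\rho)\ge(2-\alpha)(1-q).$$

Fix a small $\eta>0$. The quantity $\log|c_-|$ starts above $-0.55\log m$ and cannot exceed $0$. Lemma 1 with sufficiently large $L$ therefore gives a time $t_1=O(\log m)$ at which $1-q\le\eta$.

Put $\phi=c^TCc-1$. Then $(1-\delta)(1-q)\le\phi\le2(1-q)$ and $\|W^Tv_n\|^2=1-q$. While $\phi\le2\eta$, we have $d_j\ge2-\delta-3\eta$. Together with $S\preceq3I$, this gives, for small $\eta$,

$$D'\succeq\big(2-\alpha-(1+\alpha)(\delta+3\eta)\big)I\succeq\tfrac{2-\alpha}{2}I.$$

Also $\|W^TCc\|^2=\|(C-I)c\|^2-\phi^2\ge(1-\delta-\phi)\phi\ge\phi/2$. By (6), $\dot\phi\le-\frac{2-\alpha}2\phi$ for all $t\ge t_1$. This proves (a).

### 4.4 Large Weight Factors: Arrival on the Plateau

Put $\varepsilon=2/\alpha$ and $\nu=1-2/\alpha_0$, so that $\varepsilon\le1-\nu$.

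We first check that $c_+$ stays above the error level of Lemma 1. At $p=0$,

$$g_+/\alpha=1+q^2-\varepsilon(1+q)\ge\nu^2\quad\text{if }q\le\nu,$$
$$(g_++g_-)/\alpha\ge2\big((1-q)^2+\nu q\big)\ge\tfrac32\nu\quad\text{for all }q.$$

By continuity there is $p_0=p_0(\nu)>0$ such that $|c_+|\max\{|c_-|,\sqrt\nu\}$ increases whenever $m^{-0.6}\le|c_+|\le\sqrt{p_0}$. Hence $|c_+|\ge\sqrt\nu\,m^{-0.55}>m^{-0.6}$ throughout the time range of Lemma 1.

Now consider $\Psi=(1-\varepsilon)\log|c_+|+(1+\varepsilon)\log|c_-|$. It satisfies $\Psi\le0$ and $\Psi(0)\ge-1.1\log m$. Lemma 1 gives

$$\dot\Psi=2\alpha\big[\,1-p-q+(\varepsilon+\rho)^2\,\big]+O(\alpha m^{-0.3}).$$

If the bracket exceeded $1/L$ up to time $L\log m/(1+\alpha)$, then $\Psi$ would increase by at least $\frac43\log m-o(1)$. This is impossible. So at some time $t_1\le L\log m/(1+\alpha)$, the pair $(p,q)$ is within $O(L^{-1/2})$ of

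$$\bar p=\frac{1-\varepsilon}2,\qquad\bar q=\frac{1+\varepsilon}2.$$

Choose the signs of $v_1,v_n$ so that $c_\pm(t_1)>0$, and define

$$f_1=\sqrt{\bar q}\,v_1-\sqrt{\bar p}\,v_n,\qquad f_2=\sqrt{\bar p}\,v_1+\sqrt{\bar q}\,v_n,\qquad x=W^Tf_1,\qquad y=W^Tf_2.$$

We have $\|y\|^2=1-(c^Tf_2)^2$. By (8), $\|x(t_1)\|_*\le1+m^{-1/4}$, and $\|y(t_1)\|_*$ is as small as we wish if first $L$ and then $m$ are chosen large.

### 4.5 Large Weight Factors: Duration of the Plateau

Put $\beta=\sqrt{1-\varepsilon^2}$, so that $\beta^2\ge\nu$. Then $Af_1=\varepsilon f_1+\beta f_2$ and $Af_2=\beta f_1-\varepsilon f_2$. With $\tilde E=W^TEW$,

$$H=\varepsilon(xx^T-yy^T)+\beta(xy^T+yx^T)+\tilde E.$$

Let primes on $x$, $y$ and their norms denote derivatives with respect to $s=\alpha(t-t_1)$. With $G=D'/\alpha=\varepsilon I-H+(1+1/\alpha)\operatorname{dg}H$, equation (2) gives

$$x'=G(\varepsilon x+\beta y)-HGx,\qquad y'=G(\beta x-\varepsilon y)-HGy.\tag{10}$$

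We work in the region $\|x\|_*\le2$, $Y:=\|y\|_*\le1$. All error terms below refer to $\|\cdot\|_*$ or its operator norm, with constants depending only on $\nu$.

We have $\delta\le\varepsilon\omega^2$, $\|z\|_*\le\|z\|/\omega$, and

$$1-\|x\|^2=(c^Tf_1)^2\le\|y\|^2.$$

Since $Ef_1=0$, we also have $\tilde Ex=-(c^Tf_1)W^TEc$. These facts imply

$$H=\varepsilon xx^T+O(Y+\varepsilon\omega),\qquad\operatorname{dg}H=O(\omega^2(\varepsilon+Y)),\qquad\tilde Ex,\ \tilde Ey=O(\varepsilon\omega Y).$$

Multiplying out, we obtain

$$Gx=-\beta(y+xx^Ty)+O(Y^2+\omega Y+\varepsilon\omega^2),$$
$$Gy=\varepsilon(y-xx^Ty)+O(Y^2+\varepsilon\omega Y).$$

Because $x^T(y-xx^Ty)=O(Y^3)$, we have $HGy=O(Y^2+\omega Y)$. Thus (10) becomes

$$x'=O\big((\varepsilon+Y)(Y+\varepsilon\omega^2)\big),\qquad y'=-y-(\beta^2-\varepsilon^2)xx^Ty+R,\tag{11}$$

where $R=O(Y^2+\omega Y+\varepsilon\omega^2)$.

Using $\|x\|\le1$ and $\|x\|_*\le2$, the second equation gives

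$$\|y\|'\le-\beta^2\|y\|+\|R\|_*,\qquad Y'\le-Y+2\|y\|+\|R\|_*.$$

The function $Z=Y+2\|y\|/\beta^2$ is comparable to $Y$ and satisfies $Z'\le-Y+O(\|R\|_*)$. So there is $k_1=k_1(\nu)>0$ such that $Z'\le-k_1Z+O(\varepsilon\omega^2)$ while $Z$ is below a constant depending only on $\nu$. Integrating this and the first equation of (11) yields

$$Z(s)\le Z(0)e^{-k_1s}+O(\varepsilon\omega^2),\qquad\|x(s)-x(0)\|_*=O\big(Z(0)+\varepsilon^2\omega^2s\big).$$

We choose $L$ so that $Z(0)$ is sufficiently small. The trajectory then remains in our region for $s\le k_2/(\varepsilon\omega)^2$, with a constant $k_2>0$. In the original time this is $t-t_1\le k_2\alpha m/(64\log m)$.

Finally, $W^Tv_1=\sqrt{\bar q}\,x+\sqrt{\bar p}\,y$. So $\|W^Tv_1\|_\infty\le3\omega$ on this interval, and (8) covers $t\le t_1$. For $s\ge(\log m)/k_1$ we have $Y=O(\omega^2)$, and hence

$$\|W^Tv_1\|^2=\bar q+O(\omega^2)=\frac12+\frac1\alpha+O(\omega^2).$$

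This completes the proof of Theorem 1. ∎

## 5 Traps Formed by Nearby Eigenvalues

### 5.1 Capacity of a Cluster

We now fix the dimensions and let $\alpha$ grow. We call a frame $\bar W$ with diagonal $S$ a *trap* if it has the following property. For every neighborhood $\mathcal N$ of $\bar W$ there is a neighborhood $\mathcal U$ such that M2S, started anywhere in $\mathcal U$, stays in $\mathcal N$ up to a time that tends to infinity with $\alpha$.

**Theorem 2.** *Let $r\ge2$ and $h=r(r-1)/2$. Let $C_0\succ0$ have eigenvalues with $\lambda_{l+1}=\dots=\lambda_{l+r}=\sigma$ and no other coincidences among $\lambda_1,\dots,\lambda_{m+1}$. Assume $l\ge h$ and $l+r\le m\le n-h$.*

*Then there is a frame $\bar W$ for which $\bar W^TC_0\bar W$ is diagonal with elements $\lambda_1,\dots,\lambda_m$, except that $\lambda_{l-h+1},\dots,\lambda_l$ are all replaced by $\sigma$, and which has the following property.*

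*For every neighborhood $\mathcal N$ of $\bar W$ there are a neighborhood $\mathcal U$ and $k>0$ such that, whenever $\alpha\ge1/k$ and $\|C-C_0\|\le\delta\le k$, every M2S trajectory for $C$ that starts in $\mathcal U$ stays in $\mathcal N$ for*
$$0\le t\le k\min\{\alpha,1/\delta\}.$$

*In contrast, N2S leaves a fixed neighborhood of $\bar W$ within a time that is bounded uniformly for small $\delta$.*

With $\delta=0$, this is a trap for $C_0$ in which $r(r+1)/2$ units report the variance $\sigma$. No trap does better.

**Theorem 3.** *Let $C\succ0$ be arbitrary, and let $\sigma$ have multiplicity $r\ge0$ as an eigenvalue of $C$. At a trap, at most $r(r+1)/2$ of the variances $d_j$ equal $\sigma$.*

Both proofs use the set $\mathcal R=\{W:N=0\}$ of frames with uncorrelated outputs.

### 5.2 Construction of the Trap

We prove Theorem 2. Throughout this subsection, $S$, $N$, $F$ and $\mathcal R$ refer to $C_0$.

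Let $\mathcal I=\{l-h+1,\dots,l+r\}$, a set of $r(r+1)/2$ indices. Let $u_j\in\mathbb R^r$, $j\in\mathcal I$, run through the vectors $e_a$ and $(e_a+e_b)/\sqrt2$ with $a<b$. The linear map

$$X\longmapsto(u_j^TXu_j)_{j\in\mathcal I}\tag{12}$$

is a bijection from the symmetric $r\times r$ matrices to $\mathbb R^{\mathcal I}$. It sends the identity matrix to $(1,\dots,1)$. Let $U$ be the $m\times r$ matrix with rows $u_j^T$ for $j\in\mathcal I$ and zero rows otherwise. Let $\mathcal K\subset\mathbb R^{\mathcal I}$ be its range.

For $i=1,\dots,h$, choose a unit vector $z_i\in\operatorname{span}(v_{l-h+i},v_{m+i})$ with $z_i^TC_0z_i=\sigma$. This is possible because $\lambda_{l-h+i}>\sigma>\lambda_{m+i}$. Define $\bar W$ as follows:

- For $j\notin\mathcal I$, put $\bar w_j=v_j$.
- Let $\bar W$ map $\mathcal K$ isometrically onto the eigenspace of $\sigma$.
- Let it map the orthogonal complement of $\mathcal K$ in $\mathbb R^{\mathcal I}$ isometrically onto $\operatorname{span}(z_1,\dots,z_h)$.

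Then $S$ has the stated form and $T\ne0$. The statement on N2S follows from (3), because $\operatorname{tr}S$ is bounded and grows at a rate bounded away from zero near $\bar W$.

**The map $W\mapsto N$ is a submersion at $\bar W$.** Suppose a symmetric matrix $M$ with zero diagonal is orthogonal to the range of its differential. Then the gradient of $\operatorname{tr}(MS)$ vanishes, which means $C_0\bar WM=\bar WMS$. So $\bar WMe_j$ lies in the eigenspace of $d_j$.

For $j\notin\mathcal I$, this forces $Me_j\in\mathbb Re_j$ and hence $Me_j=0$. For $j\in\mathcal I$, it forces $Me_j\in\mathcal K$. Thus $M=UXU^T$ with $X$ symmetric. The zero diagonal and (12) give $M=0$.

**The frame $\bar W$ is a local maximum of $F$ on $\mathcal R$.** Let $W\in\mathcal R$ be close to $\bar W$. For $j\notin\mathcal I$, the value $d_j$ is the $j$-th largest eigenvalue of $S$. Cauchy interlacing gives $0<d_j\le\lambda_j$.

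For the remaining units, consider the vectors $\xi$ supported on $\{1,\dots,l+r\}$ with $W\xi\perp v_1,\dots,v_l$. At $\bar W$, these $l$ conditions are independent and their solution space is $\mathcal K$. For nearby $W$, the solution space is therefore the range of a matrix $\tilde U$ close to $U$. Denote its rows by $\tilde u_j^T$. Since $C_0\preceq\sigma I$ on the orthogonal complement of $v_1,\dots,v_l$,

$$\tilde U^T(S-\sigma I)\tilde U\preceq0.$$

By (12) and continuity, there is a symmetric $X$ close to the identity, hence positive definite, with $\tilde u_j^TX\tilde u_j=(d_j+\sigma)/(2\sigma)$ for all $j\in\mathcal I$. We also have $d_j>\sigma$ for $j\le l-h$. Therefore

$$0\ge\operatorname{tr}\big(X\tilde U^T(S-\sigma I)\tilde U\big)=\sum_{j\le l+r}(d_j-\sigma)\,\tilde u_j^TX\tilde u_j\ge\frac1{2\sigma}\sum_{j\in\mathcal I}(d_j^2-\sigma^2).$$

Hence $F(W)\le F(\bar W)$.

Lemma 2 in the appendix turns these two properties into the time bound of Theorem 2. ∎

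### 5.3 Optimality of the Construction

We prove Theorem 3 in two steps.

**Every trap $\bar W$ is a local maximum of $F$ on $\mathcal R$.** Choose $\mathcal N$ so small that each $d_j$ stays in a closed interval containing no eigenvalue of $C$ except possibly $d_j(\bar W)$. Suppose that some $W_0\in\mathcal U\cap\mathcal R$ has $F(W_0)>F(\bar W)$.

Along the trajectory from $W_0$, we have $F\ge J\ge F(W_0)$, and so $\|N\|=O(\alpha^{-1/2})$. The total increase of $J$ is bounded independently of $\alpha$, while the time spent in $\mathcal N$ tends to infinity. So there are points of these trajectories in $\mathcal N$ at which $\dot W\to0$ as $\alpha\to\infty$.

Column $j$ of (2) reads

$$(C-d_jI)WD'e_j=\dot We_j+WD'Ne_j.$$

Here $\|D'e_j\|\ge\max\{\lambda_n,\alpha\|Ne_j\|\}$ and $\|D'Ne_j\|\le(\lambda_1+\alpha\|N\|)\|Ne_j\|$. Thus the distance from $d_j$ to the spectrum of $C$ is at most

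$$\|\dot W\|/\lambda_n+\lambda_1/\alpha+\|N\|\longrightarrow0.$$

By the choice of $\mathcal N$, it follows that $F\to F(\bar W)$ at these points. This contradicts $F\ge F(W_0)$.

**At a local maximum, at most $r(r+1)/2$ variances equal $\sigma$.** Put $A=C-\sigma I$ and $\mathcal I=\{j:d_j=\sigma\}$. Let $\mathcal E$ be spanned by those eigenvectors of $C$ that lie in the span of $\bar W$. There is an orthogonal matrix $O$ with

$$\bar WO=(V_0,Z_0,Z_1,V_1),$$

where $(V_0,Z_0)$ spans the same space as the units in $\mathcal I$, $(V_0,V_1)$ spans $\mathcal E$, and $AV_0=0$. The block $V_0$ has at most $r$ columns. The span of $Z=(Z_0,Z_1)$ lies in the invariant space $\mathcal E^\perp$ and contains no eigenvector. Moreover, $Z^TAZ=\operatorname{blkdiag}(0,H_1)$ for some $H_1$.

Suppose $|\mathcal I|>r(r+1)/2$. By counting dimensions, there is a nonzero diagonal matrix $\Delta$ supported on $\mathcal I$ whose block for $V_0$ vanishes:

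$$O^T\Delta O=\operatorname{blkdiag}\left(\begin{pmatrix}0&B^T\\B&\Delta_0\end{pmatrix},\,0\right).$$

We construct a curve of frames through $\bar W$ with output covariance exactly $S+s\Delta$, for small $s$ of either sign. This curve lies in $\mathcal R$, and $F=\frac14\|S+s\Delta\|_F^2$ is strictly convex in $s$. That contradicts local maximality.

First, there is a matrix $Y$ with columns in $\mathcal E^\perp$ such that

$$Z^TAY=\begin{pmatrix}I\\0\end{pmatrix},\qquad Y^TAY=0.\tag{13}$$

Indeed, $AZ$ has full column rank, so the first equation has a solution $Y_1$. Then $Y=Y_1-\frac12Z_0Y_1^TAY_1$ solves both equations.

The differential of the left sides of (13) with respect to $Y$ is onto. The first component is onto by full rank, and a variation $Z_0X$ preserves the first component while changing the second by $X+X^T$. So (13) has a smooth solution $Y(Z)$ for all nearby $Z$ with columns in $\mathcal E^\perp$.

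Next, the map $Z\mapsto(Z^TZ,Z^TAZ)$ is a submersion at our $Z$. To see this, let $ZM_1+AZM_2=0$ with $M_1,M_2$ symmetric, and put $\hat H=Z^TAZ$. Then $M_1=-\hat HM_2=-M_2\hat H$, so $AZM_2=ZM_2\hat H$. The range of $ZM_2$ is thus invariant and contains no eigenvector. This forces $M_2=0$, and then $M_1=0$.

Finally, let $\Gamma$ be close to $(I,0)$ and put

$$\tilde W=\big(sY(Z)B,\ Z\big)+V_0\Gamma.$$

We solve the equations

$$\tilde W^T\tilde W=I,\qquad Z^TAZ=\operatorname{blkdiag}(s\Delta_0,H_1)$$

for $(Z,\Gamma)$. At $s=0$, variations of $\Gamma$ change the first block row and column of $\tilde W^T\tilde W$ arbitrarily, and variations of $Z$ control the remaining equations. The implicit function theorem therefore gives a solution for small $s$.

By (13) and $AV_0=0$, the frame $(\tilde W,V_1)O^T$ has output covariance $S+s\Delta$. ∎

## 6 Discussion

The plateau has a simple cause. While the leading eigenvector is spread over many units, its variance appears mainly in the off-diagonal elements of $S$, where it is penalized. If $D\approx dI$, then $D'$ nearly annihilates an eigenvector of $S$ with eigenvalue $(1+1/\alpha)d$, and learning in that direction stops. The units can escape by specializing, but the penalty has removed most of the correlations that drive specialization. In (4), the cap $2+2/\alpha$ falls below $\lambda_1=3$ exactly when $\alpha>2$.

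The smallest instance of Theorem 2 has eigenvalues $(3,2,2,1)$ and three units. They span $v_2$, $v_3$ and $(v_1+v_4)/\sqrt2$, and all report variance $2$. The simulations of Möller (2020b) place the nearby pair at the top of the spectrum, where there is no larger eigenvalue to hide. With his dimensions, Theorem 2 applies once a sufficiently close pair is moved down by one position.

The regime $\alpha\approx1/\delta$ in Theorem 2 is the one needed to raise the local rate from $\delta^2$ to $\delta$. The proof of Lemma 2 works for any analytic metric, so the time bound also holds for the gradient flow of (1) in the embedded metric.

Our results have several limitations. They concern the averaged continuous-time rule on the Stiefel manifold, and we have not analyzed online learning or Euler steps. Theorem 1 needs the spectrum (4) and does not cover $\alpha=2$. Theorem 2 gives an open set of initial frames without estimating its measure. The comparisons with N2S concern the subspace, not the separation of eigenvectors inside a cluster. Proposition 1 suggests that $\alpha m$ is the longest time scale which additional fixed points can create, but we have not proved a global upper bound on the escape time.

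## 7 Conclusion

The local speed-up of M2S by the factor $1+\alpha$ cannot be turned into a global guarantee. For the spectra (4) and a random start, moving $\alpha$ past $2$ raises the time for converging to the principal subspace from logarithmic to at least nearly linear in the number of units. For large $\alpha$, a suitably placed eigenvalue of multiplicity $r$ can trap $r(r+1)/2$ units, and no trap holds more.

## A Penalized Gradient Flow Close to a Constrained Maximum

We use the inequality of Łojasiewicz (1963). For an analytic function $f$ on an analytic Riemannian manifold and a point $\bar x$, there are $\kappa>0$ and $\theta\in[1/2,1)$ such that $\|\nabla f\|\ge\kappa|f-f(\bar x)|^\theta$ near $\bar x$. The resulting bound on the length of a trajectory is standard; see Absil and Kurdyka (2006). We need a version that is uniform in $\alpha$ and $C$. A subscript $0$ refers to $C_0$.

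**Lemma 2.** *Let $\bar W$ be a local maximum of $F_0$ on $\mathcal R_0$ at which $N_0$ is a submersion. For every neighborhood $\mathcal N$ of $\bar W$ there are a neighborhood $\mathcal U$ and $k>0$ such that, if $\alpha\ge1/k$ and $\|C-C_0\|\le\delta\le k$, trajectories of (2) starting in $\mathcal U$ stay in $\mathcal N$ for $t\le k\min\{\alpha,1/\delta\}$.*

*Proof.* Put $\eta=1/\alpha+\delta$ and $\bar F=F_0(\bar W)$. Near $\bar W$, the set $\mathcal R_0$ is an analytic manifold. Choose a closed ball $\mathcal B\subset\mathcal N$ around $\bar W$ with the following properties.

- The differential $dN$ is uniformly surjective on $\mathcal B$ for small $\delta$.
- Each $W\in\mathcal B$ has a point $\pi(W)\in\mathcal R_0$ at distance $O(\|N_0(W)\|_F)$.
- At these points, $F_0\le\bar F$ and the Łojasiewicz inequality for $F_0|_{\mathcal R_0}$ hold.

Start the trajectory at distance at most $\varrho$ from $\bar W$. We bound its length in three stages, for as long as it remains in $\mathcal B$. Constants may depend on $\mathcal B$, but not on $\alpha$, $\delta$ or $\varrho$.

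*First stage.* From $\dot W=\nabla F-\frac\alpha2(dN)^*N$ we obtain $\frac{d}{dt}\|N\|_F\le O(1)-\kappa_1\alpha\|N\|_F$ for some $\kappa_1>0$. Hence

$$\|N(t)\|_F\le O(\varrho+\delta)\,e^{-\kappa_1\alpha t}+O(1/\alpha).$$

Up to $t_1=(\log\alpha)/(\kappa_1\alpha)$, the length of the trajectory is $O(\varrho+\delta+t_1)$.

From time $t_1$ on, $\|N\|_F=O(1/\alpha)$ and $\|N_0\|_F=O(\eta)$. So $g:=\bar F-J$ differs from $\bar F-F_0(\pi(W))\geq0$ by at most $K\eta$, for a constant $K$. The function $g$ is nonincreasing, satisfies $g\ge-K\eta$, and has $g(t_1)=O(\varrho+\delta+t_1)$.

*Second stage.* The penalty gradient is orthogonal to $\ker dN$. The projection of $\nabla F$ onto this kernel depends smoothly on $(W,C)$, and at $(\pi(W),C_0)$ it equals the gradient of $F_0|_{\mathcal R_0}$. While $g\ge2K\eta$, we therefore have

$$\|\nabla J\|\ge\kappa(g/2)^\theta-O(\eta)\ge\frac\kappa4g^\theta$$

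for small $\eta$, because $\theta<1$. Since $\dot g=-\|\nabla J\|^2$, this stage has length $O(|g(t_1)|^{1-\theta})$.

*Third stage.* Once $g\le2K\eta$, the remaining integral of $\|\nabla J\|^2$ is at most $3K\eta$. By the Cauchy–Schwarz inequality, the length of this stage up to time $t$ is at most $\sqrt{3K\eta t}$.

For $t\le k\min\{\alpha,1/\delta\}$ we have $\eta t\le2k$. If $\varrho$ and $k$ are small enough, then $\varrho$ and the three lengths sum to less than the radius of $\mathcal B$. The trajectory therefore cannot leave $\mathcal B$ during this time. ∎
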